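# The Limits of Mean-Semivariance Policy Optimization via Surrogate Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-semivariance (MSV) criterion penalizes only the rewards that fall below their mean. Ma, Ma, Xia and Zhao (2022) optimize it in average-reward Markov decision processes by alternating two steps: measure the mean and the semimean of the current policy, then improve the policy for a surrogate reward built from these two numbers. The analogous mean-variance iteration improves monotonically. We show that the MSV iteration can instead carry out any polynomial-space computation. It is PSPACE-hard to tell whether it becomes near-optimal or stays a constant below the optimum forever. This holds for exact updates and for trust region updates with arbitrarily small, even shrinking, radii, in processes that reset with probability 1/2 at every step. We then study the moving averages used to estimate the two numbers. On a five-armed bandit with a unique stationary policy, exact updates never select the optimal arm, whatever the averaging rates. We determine the order of the worst-case residual error, and prove that it vanishes if the semimean is estimated from the upside deviations.

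## 1. Introduction

In many applications of reinforcement learning (RL), occasional poor rewards matter more than their effect on the average suggests. Risk-sensitive criteria account for this, but they usually have no Bellman equation. A common remedy is to freeze a few statistics of the current policy, treat the resulting problem by standard RL, and repeat.

For the mean-variance (MV) criterion this remedy is well understood. One freezes the mean, and every round improves the objective (Xia, 2020; Zhang, Liu & Whiteson, 2021). Since variance also penalizes good outcomes, Ma et al. (2022) extend the approach to the mean-semivariance (MSV) criterion. They show that a second statistic, the *semimean*, must be frozen as well. They also bound the possible loss in one trust region step. This leaves open what can be guaranteed about a whole run.

A toy example shows why MSV is different. Compare a sure reward of 1 with a fair lottery on $\{0,2\}$. If the current mean is $-1/2$, the surrogate reward is linear on $[0,2]$ and is indifferent between them. If the next mean is $+1/2$, they contribute differently to the next semimean. An update can therefore store information in the next surrogate reward at no cost under the current one.

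Our contributions are threefold. Below, $\beta>0$ is the weight of the semivariance and $b=\min\{1,\beta\}$.

*First*, we turn the toy example into a memory. Predicting the performance that the framework reaches, to within order $\beta b^2$, is PSPACE-hard for both exact and trust region updates (Theorem 1).

*Second*, we show that damping does not cure the iteration. With the moving averages of Ma et al. and exact updates, it can avoid the only stationary policy under every sequence of averaging rates (Theorem 2).

*Finally*, we prove a matching upper bound, so the worst-case residual stationarity gap is $\Theta(\beta b^2)$. The same bound shows that the gap vanishes if one averages the upside deviation in place of the downside deviation (Theorem 3). No other convex combination of the two has this property.

## 2. Related Work

### 2.1 Mean-Semivariance

The criterion is due to Markowitz (1959). The surrogate reward and the algorithms studied here are due to Ma et al. (2022). We know of no earlier convergence or complexity analysis of their iteration.

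Randomization can strictly improve semivariance criteria (Delage, Kuhn & Wiesemann, 2019; Baier, Piribauer & Starke, 2024). One should therefore expect deterministic iterates to oscillate around a randomized optimum in some problems. That does not explain Theorem 2, where the optimum is deterministic and no mixture of the iterates is close to it.

### 2.2 Mean-Variance

Xia (2020) and Zhang, Liu and Whiteson (2021) prove monotone improvement for MV policy iteration. Xia and Ma (2023) study the fixed points of the underlying scalar map and give a global algorithm. Remark 1 compares this iteration with the MSV iteration.

### 2.3 Other Iterative Methods

Predicting an algorithm is PSPACE-hard for some simplex and policy iteration rules (Adler, Papadimitriou & Rubinstein, 2014; Fearnley & Savani, 2015) and for online gradient descent (Chatziafratis, Roughgarden & Wang, 2019). We borrow their strategy of making the algorithm iterate a circuit. Our processes, however, have effective discount factor $1/2$. In that regime risk-neutral policy iteration is strongly polynomial (Ye, 2011; Hansen, Miltersen & Zwick, 2013).

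Synchronous threshold dynamics with symmetric interactions have period at most two (Goles & Olivos, 1980). Lemma 2 is what breaks the corresponding symmetry for MSV. Our wires use the standard representation of a ReLU network as a difference of convex functions (see Zhang, Naitzat & Lim, 2018).

Theorem 2 is in the spirit of Shapley's (1964) example for fictitious play. Theorem 3 uses the nonconvex Frank–Wolfe argument (Lacoste-Julien, 2016; see Zahavy et al., 2021, for Frank–Wolfe in RL) and the slack-variable form of the semivariance (cf. Markowitz et al., 1993).

## 3. Preliminaries

We consider finite ergodic Markov decision processes (MDPs) and Markovian randomized policies. Rewards may be random, as in the bandit problem of Ma et al., and have finite support. A policy $\mu$ has steady-state distribution $\pi^\mu$ and steady reward law $q^\mu$. For a signed measure $q$, we write $q[f]=\int f\,dq$. Let $x_-=\min\{x,0\}$ and $x_+=\max\{x,0\}$.

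The mean, the semimean and the MSV value are
$$\eta^\mu=q^\mu[r],\qquad \eta_-^\mu=q^\mu[(r-\eta^\mu)_-],\qquad \xi(\mu)=\eta^\mu-\beta\,q^\mu[(r-\eta^\mu)_-^2].$$
Let $\xi^*=\max_\mu\xi(\mu)$. The surrogate reward is
$$g_{\lambda,m}(r)=(1+2\beta m)\,r-\beta(r-\lambda)_-^2 ,$$
and $g^\mu$ denotes the surrogate with $(\lambda,m)=(\eta^\mu,\eta^\mu_-)$.

The framework of Ma et al. (their Algorithm 1) sets $g_k=g^{\mu_k}$ and updates $\mu_k$ to $\mu_{k+1}$. We consider two update rules.

- **Exact update.** The policy $\mu_{k+1}$ maximizes $q^\mu[g_k]$.
- **Trust region update** (their MSVTRPO). With $A$ the average-reward advantage function, $\mu_{k+1}$ solves
$$\max_\mu\ \mathbb E_{s\sim\pi^{\mu_k},\,a\sim\mu}\big[A^{\mu_k}_{g_k}(s,a)\big]\quad\text{s.t.}\quad \mathbb E_{s\sim\pi^{\mu_k}}D_{\rm TV}\big(\mu(\cdot|s),\mu_k(\cdot|s)\big)\le\epsilon_k .$$

We measure local optimality by the *stationarity gap*
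$$G(\mu)=\max_{\mu'}q^{\mu'}[g^\mu]-q^\mu[g^\mu].$$
It is zero exactly when $A^\mu_{g^\mu}\le0$ everywhere, which is their necessary optimality condition. In this paper, *stationary* means $G(\mu)=0$.

## 4. Perturbation Analysis

In this section we describe two ways to perturb a reward law. All of our examples are built from them.

### 4.1 Affine Perturbations

Fix $F\in[1/2,1)$ and put $\ell=(1-F)/F$. The base law $q_\circ$ has mass $F/3$ at each of $-\ell,-2\ell,-3\ell$ and mass $(1-F)/3$ at each of $1,2,3$. Its mean is $0$ and its semimean is $m_\circ=-2(1-F)$. Denote its MSV value by $\xi_\circ$.

We use the coordinate $t=m-m_\circ$. For $|\lambda|\le\ell$,
$$q_\circ[(r-\lambda)_-]=m_\circ-F\lambda .$$

**Lemma 1.** *To each affine function $B(\lambda,t)=a+v\lambda+wt$ one can assign, linearly in $B$, a signed measure $\sigma_B$ of total mass zero on the atoms of $q_\circ$ such that, for $|\lambda|\le\ell$,*
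$$\sigma_B[r]=w,\qquad \sigma_B[(r-\lambda)_-]=v,\qquad \sigma_B[g_{\lambda,m}]=2\beta B(\lambda,t).$$
*Its total variation norm is at most $C_F(|a|+|v|+|w|)/b$. If $q_\circ+\sigma_B$ is a probability law and $|w|\le\ell$, its mean, semimean and value are given by*
$$\lambda=w,\qquad t=v-Fw,\qquad \xi=\xi_\circ+\beta(2a+2vw-Fw^2).\tag{1}$$

*Proof.* A signed measure on three points is determined by its moments of orders $0,1,2$, and these can be arbitrary. Put $v_2=w/\beta+2m_\circ w-2a$. Prescribe the moments $(0,v,v_2)$ on the negative atoms and $(0,w-v,0)$ on the positive atoms. This gives the first two identities and the norm bound. For the third,
$$\sigma_B[g_{\lambda,m}]=(1+2\beta m)w-\beta(v_2-2\lambda v)=2\beta B(\lambda,t).$$
The semivariance of $q_\circ+\sigma_B$ exceeds that of $q_\circ$ by $-2wm_\circ+Fw^2+v_2-2wv$, which gives Equation 1. ∎

These perturbations act symmetrically. A perturbation moves the semimean only to the extent that its surrogate value depends on $(\lambda,t)$.

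### 4.2 Neutral Perturbations

For $\omega\in\{+1,-1\}$, let $\tau_\omega$ have masses $1,-3,3,-1$ at the points $0,\omega,2\omega,3\omega$.

**Lemma 2.** *The measure $\tau_\omega$ has zero mass and zero mean. For $|\lambda|\le1$:*

1. *If $\omega\lambda\le0$, then $\tau_\omega[(r-\lambda)_-]=0$ and $\tau_\omega[g_{\lambda,m}]=0$ for every $m$.*
2. *If $\omega\lambda\ge0$, then $\tau_\omega[(r-\lambda)_-]=-|\lambda|$.*

*Proof.* As a third difference, $\tau_\omega$ annihilates polynomials of degree at most two. In case 1 its atoms lie on one side of $\lambda$, where both functions are such polynomials. In case 2, $(r-\lambda)_-$ agrees with an affine function at $\omega,2\omega,3\omega$ and lies $|\lambda|$ below that function at $0$. ∎

Thus, if the mean changes sign in every round, each update can shift the next semimean without affecting its own objective.

## 5. Hardness of the MSV Framework

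In this section we prove our main result. Section 5.1 gives the construction shared by the two update rules. Sections 5.2 and 5.3 complete the proof for each rule.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Fix a rational $\beta>0$, a language $\mathcal L\in\mathrm{PSPACE}$, and either update rule. From a word $u$ and a rational $\epsilon\in(0,1)$, one can construct in polynomial time an MDP and a policy $\mu_0$ such that:*

*(a) if $u\in\mathcal L$, then $\xi(\mu_k)\ge\xi^*-\epsilon$ for all large $k$;*

*(b) if $u\notin\mathcal L$, then $\xi(\mu_k)\le\xi^*-c\beta b^2$ for all $k$.*

*This holds for every way of breaking ties and, for trust region updates, for all radii $\epsilon_k\ge\epsilon/(k+1)$. The MDP has at most two actions per state and rewards in $\{-3,\dots,3\}$. At every step it resets to a fixed distribution with probability $1/2$.*

### 5.1 Construction

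Take $F=1/2$, so that $q_\circ$ is uniform on $\{\pm1,\pm2,\pm3\}$. In this section, the constants in $O(\cdot)$ depend only on $\beta$.

Fix a one-tape Turing machine that decides $\mathcal L$ in polynomial space. Let $T=2^{{\rm poly}(|u|)}$ be at least twice the number of cells in its computation table. Put
$$\epsilon'=\min\{1/8,\ \epsilon/(T+1)\},\qquad p=c'\epsilon',$$
where $c'\le1/2$ is a sufficiently small positive rational depending only on $\beta$.

**Transitions.** The kernel is $P=\frac12\nu+\frac12P_0$, where $\nu$ has full support. We call $P_0$ the *wiring*. The reward law of each action is $q_\circ$ plus a perturbation.

Given a surrogate $g$, subtract the constant $q_\circ[g]$ from it. Let $V$ be the value function of a policy under $P_0$ with discount factor $1/2$. Then $V$ solves the Poisson equation for $P$ with gain $\frac12\nu[V]$. Hence the average-reward advantages equal the discounted ones. Since $\nu$ has full support, an exact update is discount-optimal in every state.

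**States.** The clock, the writers and the processor in the following table form the *core*. Define $p_0$ so that the core has $\nu$-mass $p$.

| State | $\nu$ | Actions and perturbations | Wired to |
|---|---|---|---|
| sink | $1/4-p$ | one action, no perturbation | sink |
| accept switch | $1/2$ | off: none; on: $\kappa\sigma_{Z_+}$ | sink |
| reject switch | $1/4$ | off: none; on: $\kappa\sigma_{Z_-}$ | sink |
| clock | $2p_0$ | $\omega=\pm1$: $\omega(h/p_0)\sigma_t$ | sink |
| writer $(\omega,i)$, for $\omega=\pm1$, $0\le i<d$ | $2p_0$ each | 0: none; 1: $(2^i\chi/p_0)\tau_\omega$ | processor or sink |
| processor states | $2p_0$ each | described below | processor or sink |

Here $L=2^d-1$, $h=pp_0$ and $\chi=h/L$. The measure $\sigma_t$ belongs to the affine function $t$, and the other affine functions are
$$X=-\Big(t+\frac\lambda2\Big),\qquad x=\frac X{\chi h},\qquad \phi=\frac{1+\lambda/h}2,$$
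$$Z_+=\chi h\big(x-L+\tfrac12\big),\qquad Z_-=\chi h\big(\tfrac12-x\big).$$
We set $\kappa=\kappa_0b$, with an absolute rational constant $\kappa_0\le1$ small enough that the switches have valid reward laws.

No state is wired to a switch, the clock or a writer. Under every policy, therefore, the switches have steady probabilities $1/4$ and $1/8$, and the clock and each writer have steady probability $p_0$. The wiring never enters the core from outside, so $\pi({\rm core})\le\frac12p+\frac12\pi({\rm core})$. Thus $\pi({\rm core})\le p$.

**The processor.** A *wire* is a pair of states $(s,s')$ with a positive integer multiplier $M$. It *carries* the number
$$M\,\frac{V(s)-V(s')}{2\beta\iota},$$
where $\iota$ is fixed below. Swapping the two states negates this number. We build an acyclic network from three operations, of which only the first uses a perturbation.

1. *Inputs.* For each $B\in\{1,x,\phi\}$, add a one-action state with perturbation $\iota\sigma_B$, wired to the sink. Paired with the sink, it carries $B(\lambda,t)$ with $M=1$.
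2. *Integer combinations.* Let wires $(s_i,s_i')$ with multipliers $M_i$ carry $f_i$, and let $c_i$ be positive integers. Add two one-action states, wired to the $s_i$ and to the $s_i'$ respectively, with probabilities proportional to $c_iM_i$. They carry $\sum c_if_i$ with multiplier $2\sum c_iM_i$.
3. *Gates.* Let $(s,s')$ carry $f$ with multiplier $M$. Add a state $j$ whose action 1 is wired to $s$ and whose action 0 is wired to $s'$. Add also a one-action state $j'$ wired to $s'$. Then $(j,j')$ carries $\mu(1|j)f$ with multiplier $2M$. The difference between the two action values at $j$ has the sign of $f$.

Each writer is attached to a wire in the same way as the state $j$ of a gate. Finally, put $\delta=1/(4M_{\max})$, where $M_{\max}$ is the largest multiplier, and $\iota=\delta(\chi h)^2/2$.

For a network of polynomial description size, all these numbers have polynomially many bits. Every perturbation in the core has norm $O(p)$ and nonnegative mass at $0$. For small $c'$, all reward laws are therefore valid, and every policy has mean in $[-1,1]$.

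Call a policy *running with phase $\omega$ and signal $n$* if both switches are off, the clock plays $\omega$, and the writers $(\omega,i)$ play the binary digits of $n$. All other choices are arbitrary.

**Lemma 3.** *Let $\mu_k$ be running with phase $\omega$ and signal $n$. At its mean and semimean,*
$$|x-n|\le\delta,\qquad |\phi-\mathbb 1(\omega=1)|\le\delta .$$
*Suppose also that $0<n<L$ and, for trust region updates, that $k\le T$. Then $\mu_{k+1}$ keeps both switches off and plays $-\omega$ at the clock. Every gate and every writer $(-\omega,i)$ plays 1 if its incoming wire is positive and 0 if it is negative. Here wires are evaluated with $g_k$, under $\mu_{k+1}$ for exact updates and under $\mu_k$ for trust region updates.*

*Proof.* The reward law of $\mu_k$ is
$$q_\circ+\omega h\sigma_t+\chi n\,\tau_\omega+\chi n'\tau_{-\omega}+\sigma_{B'}$$
for some $n'\in[0,L]$. The last term comes from the input states. Its coefficients satisfy $|v'|,|w'|\le\iota/(\chi h)=\delta\chi h/2$. The mean is $\lambda=\omega h+w'$, which has sign $\omega$. Lemmas 1 and 2 give
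$$t=v'-\lambda/2-\chi n|\lambda|,\qquad\text{that is,}\qquad X=\chi n|\lambda|-v'.$$
Since $\chi L\le1/8$, the two estimates follow. Moreover $|X|\le h/4<|\lambda|/2$, so $t$ has sign $-\omega$. The clock therefore strictly prefers $-\omega$.

If $0<n<L$, then $Z_+$ and $Z_-$ are negative, so both switches strictly prefer off. By Lemma 2, $\tau_{-\omega}[g_k]=0$. Hence the preference of a writer $(-\omega,i)$ is decided by its wire alone.

An exact update is greedy for its own value function in every state. For a trust region update, a greedy policy differs from $\mu_k$ only in the core. It is feasible because $p\le\epsilon_k$. Since all states have positive steady probability, every maximizer is then greedy in every state. ∎

**Lemma 4.** *Let $\mu_0,\dots,\mu_k$ be running, with $k\le T$. If the signal of $\mu_k$ is $L$, conclusion (a) of Theorem 1 holds. If it is $0$, conclusion (b) holds.*

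*Proof.* For an arbitrary policy, put
$$y=\kappa\big(\tfrac14\mu({\rm on}\mid{\rm accept})-\tfrac18\mu({\rm on}\mid{\rm reject})\big).$$
Its reward law is $q_\circ+y\sigma_X+O(p)$. The mean, the semimean and $\xi$ are Lipschitz in the law, so Equation 1 gives
$$X=y/2+O(p),\qquad \xi=\xi_\circ+\beta y^2/2+O(p).\tag{2}$$
The action value of on minus that of off is therefore $\beta\kappa y+O(p)$ at the accept switch and $-\beta\kappa y+O(p)$ at the reject switch. In the core, all differences of action values are $O(p)$.

By Lemma 3, signal $L$ gives $Z_+>0>Z_-$, and signal $0$ gives $Z_->0>Z_+$. So exactly one switch prefers on, and the other stays off. An exact update turns the preferred switch fully on. A trust region update either does the same or exhausts its budget, of which the core can absorb at most $p\le\epsilon'/2$. In both cases $\mu_{k+1}$ has $|y|\ge\kappa\epsilon'/2$.

For small $c'$, this bound on $|y|$ preserves the preferences of both switches. It also makes the gain at the preferred switch larger than any gain in the core. The trust region problem is a fractional knapsack problem, so it spends its budget on that switch first. Thus $|y|$ grows by $\kappa\epsilon_j$ in each later round $j$ until the switch is fully on. This happens eventually because $\sum_j\epsilon_j=\infty$. Under either rule the switch then stays on.

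After signal $L$, we eventually have $y=\kappa/4$, the largest possible value of $|y|$. Equation 2 gives (a). With signal $0$, every iterate has $|y|\le\kappa/8$ and so loses at least
$$\beta\kappa^2\big(\tfrac1{32}-\tfrac1{128}\big)-O(p)\ge\beta\kappa^2/64 .$$
This gives (b). ∎

It remains to design a processor that produces signal $L$ on acceptance and signal $0$ on rejection.

### 5.2 MSV Exact Method

*Proof of Theorem 1 for exact updates.* Encode the nonhalting configurations by integers in $\{1,\dots,L-1\}$, with $d$ polynomial in $|u|$. Encode acceptance by $L$ and rejection by $0$. The successor map $\Gamma$ has a Boolean circuit of polynomial size.

Under an optimal policy, a gate with input $f$ carries $f_+$. We can therefore compute
$$H(f)=(4f-1)_+-(4f-2)_+ ,$$
which is $0$ for $f\le1/4$ and $1$ for $f\ge1/2$. Since $|x-n|\le1/4$, the digits of $n$ are recovered exactly, from the highest down, by
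$$n_i=H\Big(x-\sum_{j>i}2^jn_j-2^i+1\Big).$$
On bits, NOT is $1-f$ and AND is $H(f+f'-1)$. A network of polynomial size thus carries the digits $\Gamma_i(n)$ of $\Gamma(n)$.

Attach both writers $(\pm1,i)$ to a wire carrying $2\Gamma_i(n)-1$. Let $\mu_0$ be running with the initial configuration as its signal. By Lemma 3, each round applies $\Gamma$ to the signal until the machine halts. Lemma 4 completes the proof. ∎

The argument works for any circuit $\Gamma$. A cyclic permutation of $\{1,\dots,L-1\}$ gives a run whose signal has period $2^d-2$, in an MDP with ${\rm poly}(d)$ states.

### 5.3 MSV Trust Region Method

A trust region update uses the values of the old policy, so it cannot evaluate a deep circuit in one round. We use this lag to store the tape in the policy, and pass one symbol through the semimean every two rounds.

*Proof of Theorem 1 for trust region updates.* Read the computation table row by row, with the state of the machine attached to the scanned cell and a separator \# between rows. This gives a sequence $u_0,u_1,\dots$ over a fixed alphabet. Here $u_0=u_N=\#$, and $u_1,\dots,u_{N-1}$ is the initial configuration. Up to the first halting symbol,
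$$u_{N+j}=\Gamma(u_{j-1},u_j,u_{j+1})\qquad(j\ge1)$$
for a fixed local rule $\Gamma$. Put $u_j=\#$ for $j<0$. With $d$ constant, encode accepting symbols by $L$, rejecting symbols by $0$, and all other symbols by integers strictly between them.

We aim for phase $+1$ and signal $u_{N+j}$ in round $2j$, and for phase $-1$ and signal $1$ in odd rounds. Consider first an *ideal* network. Its inputs $x$ and $\phi$ take exactly the corresponding integer values, in negative rounds too, and a gate with inputs $f_k$ outputs $\mathbb 1(f_{k-1}>0)f_k$ in round $k$.

Suppose a wire carries a nonzero integer in the rounds of one parity and a fixed integer in the other rounds. By adding a multiple of $\phi$ or $1-\phi$, we make that fixed integer $-1$. Feed the result to a gate and negate the output. One round after a data value $f$, the new wire carries $\mathbb 1(f>0)$. In the data rounds it carries $0$. We thus obtain a threshold element with unit delay, whose gate never receives zero.

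Applied to $2x-2i+1$, this element tests whether the symbol is at least $i$. Applied to $2f+2f'-3$, $1-2f$ and $2f-1$, it gives AND, NOT and a pure delay on bits. The digits of $\Gamma$ are therefore computed by a layered circuit of constant depth.

We may assume that $N$ exceeds a suitable constant. Insert delay lines so that the three arguments of $\Gamma$ have total delays $2N+1$, $2N-1$ and $2N-3$. In round $2j-1$ the outputs are then the digits of $\Gamma(u_{j-1},u_j,u_{j+1})$. Attach writer $(+1,i)$ to twice the $i$th output minus one. Attach the writers $(-1,i)$ to constant wires that spell the signal $1$.

Let $\mu_0$ be running with phase $+1$ and signal $u_N$, with its gates set as in the ideal network in round $0$. These settings depend only on the symbols $u_j$ with $j<N$. They are computable in polynomial time because the network is acyclic.

Suppose the actual phase, signal and gate settings agree with the ideal ones in some round. By Lemma 3 and induction over the three operations, a wire with multiplier $M$ is within $M\delta\le1/4$ of its ideal value. Every gate, and every writer of the next phase, therefore sees the ideal sign. By Lemma 3 the agreement persists in the next round, until a halting symbol becomes the signal. This happens by round $T$, and Lemma 4 completes the proof. ∎

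**Corollary 1.** *For every rational $\beta>0$ and either update rule, deciding whether some iterate reaches a given MSV value is PSPACE-hard. It is PSPACE-complete for exact updates made by a fixed polynomial-time solver that maps each surrogate to a deterministic optimal policy.*

*Proof.* By Equation 2, the value $\xi_\circ+\beta\kappa^2/64$ separates the two cases. For membership, the run repeats within $|\mathcal A|^{|\mathcal S|}+1$ rounds, where $\mathcal S$ and $\mathcal A$ are the state and action sets. These rounds can be simulated in polynomial space. ∎

**Remark 1.** For MV with such a solver, the same question lies in $\mathrm{P}^{\mathrm{NP}}$. Let $\Phi(\lambda)$ be the mean of the policy returned for the reward $r-\beta(r-\lambda)^2$. Adding the two optimality inequalities gives $(\lambda'-\lambda)(\Phi(\lambda')-\Phi(\lambda))\ge0$. So the means move monotonically to the nearest fixed point of $\Phi$ in the direction of the first step, and the MV value never decreases along the way. Fixed points have polynomial length and can be checked in polynomial time. Binary search with an NP oracle therefore finds the limit.

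## 6. Moving-Average Algorithms

The algorithms MSVAC and MSVPO of Ma et al. estimate the mean and the semimean by moving averages. In this section we ask whether this damping suffices to reach a stationary policy.

Let $\theta\in[0,1]$, $\alpha_k\in(0,1]$ and $q_k=q^{\mu_k}$. Consider the recursion
$$\begin{aligned}
\lambda_k&=(1-\alpha_k)\lambda_{k-1}+\alpha_k\,q_k[r],\\
m_k&=(1-\alpha_k)m_{k-1}+\alpha_k\,q_k\big[(1-\theta)(r-\lambda_k)_--\theta(r-\lambda_k)_+\big],\\
\mu_{k+1}&=\text{any deterministic maximizer of }q^\mu[g_{\lambda_k,m_k}].
\end{aligned}\tag{3}$$
For $\theta=0$, the first two lines are their estimators with exact expectations. Every $\theta$ targets the same quantity, because the expected downside and upside deviations from the true mean cancel.

We start from a risk-neutral optimal policy $\mu_0$, with $\alpha_0=1$. Let $\bar\mu_k$ be the policy whose steady state-action distribution is the moving average, with the same rates, of those of $\mu_0,\dots,\mu_k$.

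### 6.1 Bandit Problem

**Theorem 2.** *For every $\theta\in[0,1)$ there is $c_\theta>0$ such that, for every $\beta>0$, some five-armed bandit with rewards in $[-3,3]$ has the following properties.*

1. *Playing one arm, $\star$, is optimal and is the only stationary policy.*
2. *Recursion 3 never plays $\star$, whatever the rates $\alpha_k$.*
3. *Every policy that avoids $\star$ has $G(\mu)\ge c_\theta\beta b^2$ and $\xi(\mu)\le\xi^*-c_\theta\beta b^2$.*

*Proof.* Put
$$\gamma=\frac{1-\theta}4,\qquad F=\theta+2\gamma,\qquad c=\frac{\theta+\gamma}2,\qquad d=\frac\gamma8,\qquad a=\frac\gamma{32}.$$
The arms have laws $q_\circ+\sigma_B$ for the five functions
$$B_\star=ah^2,\qquad B_{ij}=ih\big(t+(c+jd)\lambda\big)\quad(i,j=\pm1).$$
Take $h=h_\theta b$, with $h_\theta>0$ so small that $h\le\ell$ and these are probability laws. From now on we measure $\lambda,t,v,w$ in units of $h$, and values of $B$ in units of $h^2$. All means and all estimates $\lambda_k$ lie in $[-1,1]$ in these units, so Lemma 1 applies.

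Consider a policy that avoids $\star$ with probability $z$. Its law corresponds to $B=a(1-z)+v\lambda+wt$, where $e=v-cw$ satisfies $|e|\le dz$. Hence
$$Q:=2vw-Fw^2=2ew-\gamma w^2\le e^2/\gamma\le az/2 .$$
By Equation 1, the value of $B$ at the policy's own statistics is $a(1-z)+Q$. Comparing with the arm $\star$ gives
$$G(\mu)\ge2\beta h^2(az-Q)\ge\beta h^2az,\qquad \xi(\star)-\xi(\mu)=\beta h^2(2az-Q)\ge\beta h^2az .$$
The policy $\star$ has statistics $(\lambda,t)=(0,0)$, where $B_\star>B_{ij}$, so it is stationary. This proves claims 1 and 3.

For claim 2, define
$$N(\lambda,t)=\max_{i,j}B_{ij}(\lambda,t)=|t+c\lambda|+d|\lambda|.$$
The arm $\star$ is not selected while $N>a$. Initially $\lambda_0=1$, so $N\ge d>a$.

Suppose $N(\lambda,t)>a$. The selected arm $B=v\lambda+wt$ has $B(\lambda,t)>a$, $|w|=1$ and $vw\ge c-d$. The function averaged in Recursion 3 equals $(r-\lambda')_--\theta(r-\lambda')$, where $\lambda'$ is the new mean estimate. Therefore
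$$\lambda'=(1-\alpha)\lambda+\alpha w,\qquad t'=(1-\alpha)t+\alpha(v-\theta w-2\gamma\lambda'),$$
and so
$$B(\lambda',t')=(1-\alpha)B(\lambda,t)+\alpha\,(2vw-\theta-2\gamma w\lambda').$$
If $N(\lambda',t')\le a$, then $|\lambda'|\le a/d=1/4$. The last bracket is then at least $\gamma-2d-\gamma/2=\gamma/4>a$. This gives $B(\lambda',t')>a$, a contradiction. Hence $N>a$ in every round. ∎

The rates may be chosen adaptively, with full knowledge of the bandit. The argument also applies from the initial estimates $\lambda=m=0$ used by Ma et al., where $N=4\gamma/h>a$.

### 6.2 Convergence Guarantee

The next bound shows that Theorem 2 is sharp, both in its order in $\beta$ and in its range of $\theta$.

**Theorem 3.** *Let the rewards lie in an interval of length $W$, and put $\Delta=\min\{W,3\beta W^2\}$. For every $\theta\in[0,1]$, Recursion 3 satisfies*
$$\min_{k<K}G(\bar\mu_k)\le E+2\Delta\sqrt{\beta E},\qquad E=\frac{W+\beta W^2\big(1+2\sum_{k=1}^K\alpha_k^2\big)}{\sum_{k=1}^K\alpha_k}+2(1-\theta)\beta\Delta^2 .$$

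*Proof.* Let $m_k^0$ and $m_k^1$ be the moving averages of $q_k[(r-\lambda_k)_-]$ and $-q_k[(r-\lambda_k)_+]$. Both lie in $[-W,0]$, and $m_k=(1-\theta)m_k^0+\theta m_k^1$.

If $\lambda$ is in the reward interval and $|m|\le W$, then $g_{\lambda,m}(r)-r$ varies by at most $3\beta W^2$. Every maximizer of such a surrogate therefore has its mean in $I=[\eta_{\max}-\Delta,\eta_{\max}]$, where $\eta_{\max}$ is the largest mean. In particular, all $q_k[r]$ and $\lambda_k$ lie in $I$. Since $m_k^0-m_k^1$ is an average of the numbers $q_j[r]-\lambda_j$, we have $|m_k-m_k^1|\le(1-\theta)\Delta$. With $\tilde g_k=g_{\lambda_k,m_k^1}$, it follows that
$$q_{k+1}[\tilde g_k]\ge\max_\mu q^\mu[\tilde g_k]-2(1-\theta)\beta\Delta^2.\tag{4}$$

We now lift the problem to laws $\Lambda$ of pairs $(r,z)$ in the reward interval with $z\le r$. Define
$$J(\Lambda)=\Lambda[r]-\beta\Lambda\big[(z-\Lambda[r])^2\big].$$
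Its values lie in an interval of length $W+\beta W^2$. Put $\lambda=\Lambda[r]$ and $m=\Lambda[z-r]$, and let
$$\psi(r,z)=(1+2\beta m)r-\beta(z-\lambda)^2 .$$
For a second law $\Lambda'$ with statistics $\lambda',m'$, expanding the square gives
$$\begin{aligned}
J(\Lambda')-J(\Lambda)&=(\Lambda'-\Lambda)[\psi]+\beta(\lambda'-\lambda)^2+2\beta(\lambda'-\lambda)(m'-m)\\
&\ge(\Lambda'-\Lambda)[\psi]-\beta(m'-m)^2 .
\end{aligned}\tag{5}$$

Let $\Lambda_k$ be the moving average of the laws of $(r,\min\{r,\lambda_j\})$ with $r\sim q_j$. Its statistics are exactly $\lambda_k$ and $m_k^1$. Let $\psi_k$ be the corresponding function, and define
$$E_k=\max_\mu q^\mu[\tilde g_k]-\Lambda_k[\psi_k].$$
The number $\min\{r,\lambda_{k+1}\}$ either equals $\min\{r,\lambda_k\}$ or lies between $\lambda_k$ and $\lambda_{k+1}$. Hence
$$\psi_k(r,\min\{r,\lambda_{k+1}\})\ge\tilde g_k(r)-\beta\alpha_{k+1}^2W^2 .$$
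Also $|m^1_{k+1}-m^1_k|\le\alpha_{k+1}W$. Equations 4 and 5 now give
$$J(\Lambda_{k+1})-J(\Lambda_k)\ge\alpha_{k+1}\big(E_k-2(1-\theta)\beta\Delta^2\big)-2\beta W^2\alpha_{k+1}^2 .$$
Summing over $k<K$ shows that $E_k\le E$ for some $k<K$.

It remains to compare $E_k$ with $G(\bar\mu_k)$. The $r$-marginal of $\Lambda_k$ is the reward law $\bar q$ of $\bar\mu_k$. Its mean is $\lambda_k$; let $\bar m$ be its semimean. The point $z^*=\min\{r,\lambda_k\}$ is the projection of $\lambda_k$ onto $(-\infty,r]$, so
$$(z-\lambda_k)^2\ge(z^*-\lambda_k)^2+(z-z^*)^2 .$$
Since $\Lambda_k[z-z^*]=m_k^1-\bar m$, Jensen's inequality gives
$$E_k\ge\Big(\max_\mu q^\mu[\tilde g_k]-\bar q[\tilde g_k]\Big)+\beta(m_k^1-\bar m)^2 ,$$
and both terms on the right are nonnegative. Finally, $g^{\bar\mu_k}=\tilde g_k+2\beta(\bar m-m_k^1)r$. Both $\bar\mu_k$ and the maximizers of this surrogate have means in $I$. Therefore
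$$G(\bar\mu_k)\le E_k+2\beta|\bar m-m_k^1|\,\Delta\le E_k+2\Delta\sqrt{\beta E_k}.\qquad∎$$

**Corollary 2.** *Let $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. Consider the worst case of $\inf_kG(\bar\mu_k)$ over ergodic MDPs with rewards in $[-3,3]$. It is $\Theta(\beta\min\{1,\beta\}^2)$ for each fixed $\theta\in[0,1)$, including the estimator of Ma et al. It is zero for $\theta=1$.*

*Proof.* The first term of $E$ tends to zero, and $\Delta\le108b$. Combine Theorems 2 and 3. ∎

For $\theta=1$ and $\alpha_1=\dots=\alpha_K=K^{-1/2}$, the bound is $O(K^{-1/4})$. Its constant depends only on $\beta$ and $W$, and not on the number of states or on Kemeny's constant.

## 7. Conclusion

This paper determines how far the surrogate-reward framework for MSV can be given guarantees for a whole run. Unless P = PSPACE, no polynomial-time test can decide whether a run becomes near-optimal, even with constant mixing time and a shrinking trust region. With the original moving averages and exact updates, the best general guarantee is a stationarity gap of order $\beta\min\{1,\beta\}^2$. Replacing $(r-\hat\eta)_-$ by $-(r-\hat\eta)_+$ in the semimean estimate, where $\hat\eta$ is the running mean, removes this error.

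Our results concern exact expectations. Theorem 1 uses polynomially many bits of precision and the total variation trust region for which Ma et al. prove their bound. It does not cover the KL or clipped variants. Theorem 2 concerns exact policy updates, and does not rule out convergence of an actor that moves much more slowly than the moving averages.
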